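\documentclass{lmcs}

\newcommand{\tc}{T_{\mathrm{CAL}}}
\newcommand{\map}[1]{\operatorname{map}_{#1}}
\newcommand{\dif}[2]{\operatorname{diff}_{#1}^{#2}}
\newcommand{\wrt}{\operatorname{write}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tup}[1]{\overline{#1}}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof of Interpolation for Arrays with Iterated Diffs]{A Short Proof of Quantifier-Free Interpolation for Relational Combinatory Array Logic with Iterated Diffs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of a theorem of Raya and Ringeissen: combinatory array logic with iterated diffs, over equality and uninterpreted element relations, has strong amalgamation and therefore general quantifier-free interpolation. The amalgam adds one index and two elements to the given models, and it completes each array using only the entries at the shared indices. We also show that interpolation fails if constant arrays, a mapped binary function or a negated binary relation is added to this theory on its own.
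\end{abstract}

\maketitle

\section{Introduction}

Model checkers use interpolants to turn the refutation of an error trace into a candidate invariant. The candidates go back to an SMT solver, so they are most useful when they have no quantifiers. For programs with arrays this is a real constraint, since the extensional theory of arrays does not always provide such interpolants \cite{KMZ06}.

Combinatory array logic \cite{dMB09} has predicates $\map{R}$, which assert that a relation $R$ holds at every index of a tuple of arrays. Raya and Ringeissen \cite{RR26} equip its relational part with functions $\dif{R}{1},\dif{R}{2},\ldots$ that enumerate the indices at which $R$ fails. Here $R$ is equality or an uninterpreted relation. Their main theorem is that the resulting theory $\tc$ has the amalgamation property, indeed the strong one, and hence plain and general quantifier-free interpolation \cite[Theorem~6.9 and Section~7]{RR26}.

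In this paper we prove that theorem in about a page. Two models have to be merged, so the arrays of each need values at the indices of the other. The existing proof decides these values by comparing an array with the shared arrays over all the indices \emph{of its own model}. Each model then has its own notion of closeness, and much of the work lies in moving between these notions. We compare arrays on the \emph{shared indices only}. One notion now serves both models, and two arrays that collide in the amalgam are automatically close to the same shared arrays.

\vspace{.25em}

\noindent\textbf{Related work.} Bacsich \cite{Bac75} related amalgamation to quantifier-free interpolation. Bruttomesso, Ghilardi and Ranise did the same for strong amalgamation and general interpolation \cite{BGR14}. They also proved amalgamation for arrays with a single diff function \cite[Theorem~3.2]{BGR12}, and the proof in \cite{RR26}, the only one we know for $\tc$, adapts their argument. We keep two of their ideas: the amalgam contains all functions from indices to elements, and a missing entry is either copied from a nearby shared array or set to a default. Declaring relations true on new tuples is done in \cite{RR26}, and adjoining an element related to everything is a familiar device for extending homomorphisms.

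Iterated diffs go back to Totla and Wies \cite{TW16}. They are also used for arrays over ordered indices \cite{GGK21,GGKN22}, where amalgamation again rests on an analysis of functional models and their embeddings. Algorithms for the theory with a single diff appear in \cite{BGR12,TW16,HS18}. Like \cite{RR26}, we prove the existence of interpolants for $\tc$ semantically. The separate results of that paper on uniform interpolation are not treated here.

\vspace{.25em}

\noindent\textbf{Contributions.} Our proof needs no representation of the given models as functional ones, no preliminary enlargement of them, and no lemmas transferring cardinality dependence along embeddings. Specifically, we
\begin{itemize}
\item complete arrays from their entries at the shared indices, which reduces the longest step of \cite{BGR12,RR26}, the claim that the two images overlap only in the shared part, to a few lines;
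\item reduce the preservation of all map predicates and all iterated diffs to one condition on sets of indices;
\item show by counterexamples that the theorem fails for some neighbouring theories.
\end{itemize}

\vspace{.25em}

\noindent\textbf{Paper organisation.} Sections~\ref{sec:prelim} and~\ref{sec:arrays} fix the terminology and the theory. Section~\ref{sec:example} explains the construction on an example. Section~\ref{sec:model} recalls, with proof, how interpolants are obtained from amalgams. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:failure} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We work in many-sorted first-order logic with equality, and count $\top$ and $\bot$ as ground formulas. An \emph{embedding} is a sort-preserving injection that commutes with the function symbols and preserves and reflects the predicates. A substructure may be empty in some sorts. \emph{Almost all} means all but finitely many. Functions are applied to tuples componentwise.

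\begin{defi}
A theory $T$ in a signature $\Sigma$ has \emph{general quantifier-free interpolation} if the following holds. Let $\phi$ and $\psi$ be ground formulas over $\Sigma$ and additional free constant, function and predicate symbols, with $\phi\land\psi$ unsatisfiable modulo $T$. Then there is a ground formula $\theta$, whose free symbols occur in both $\phi$ and $\psi$, such that $T\models\phi\to\theta$ and $T\models\theta\to\lnot\psi$.
\end{defi}

Plain \emph{quantifier-free interpolation} is the special case in which all free symbols are constants.

\section{The Theory of Arrays}
\label{sec:arrays}

The theory $\tc$ has sorts for indices, elements and arrays. Fix a set $\cR$ of relation symbols of positive arity on elements, consisting of equality and any number of uninterpreted symbols. The signature contains these relations, the read operation $a[i]$ and the operation $\wrt(a,i,e)$. For each $n$-ary $R\in\cR$, it also contains a predicate $\map{R}$ and index-valued functions $\dif{R}{j}$ for $j\ge1$, all taking $n$ arrays.

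Write $\tup a[i]$ for $(a_1[i],\ldots,a_n[i])$ and $d_j$ for $\dif{R}{j}(\tup a)$. The axioms are the universal closures of the following formulas, for $R\in\cR$ and $j>1$.
\begin{align}
&\wrt(a,i,e)[i]=e \label{ax:w1}\\
&k\ne i\to\wrt(a,i,e)[k]=a[k] \label{ax:w2}\\
&\map{R}(\tup a)\to R(\tup a[i]) \label{ax:map}\\
&\lnot\map{R}(\tup a)\to\lnot R(\tup a[d_1]) \label{ax:diff}\\
&\Big(\lnot R(\tup a[d_j])\land\bigwedge_{l<j}d_j\ne d_l\Big)\lor
 \Big(d_j=d_{j-1}\land\Big(R(\tup a[i])\lor\bigvee_{l<j}i=d_l\Big)\Big) \label{ax:iter}\\
&\map{=}(a,b)\to a=b \label{ax:ext}
\end{align}

\begin{rem}\label{rem:axioms}
This list spells out two conventions of \cite{RR26}. The first is extensionality~\eqref{ax:ext}, which is invoked there in the proof of Proposition~6.2. The second is that an iterated diff returns a \emph{new} index whenever one is available, as Section~4 and Definition~6.1 of that paper specify. The formula displayed there as Axiom~3.5 compares $d_j$ only with $d_{j-1}$. Taken literally, it would make the theorem false (Proposition~\ref{prop:weak}).
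\end{rem}

It is convenient to restate the axioms in terms of sets.

\begin{defi}
The \emph{violation set} of $R$ and $\tup a$ in a structure $\cM$ is
\[
V^{\cM}_R(\tup a)=\{i\mid\cM\models\lnot R(\tup a[i])\}.
\]
A sequence $d_1,d_2,\ldots$ \emph{lists} a set $V$ if, for every $j\ge 1$, the term $d_j$ belongs to $V\setminus\{d_1,\ldots,d_{j-1}\}$ when this set is nonempty, and $d_j=d_{j-1}$ when it is empty and $j>1$.
\end{defi}

Axioms \eqref{ax:map}--\eqref{ax:iter} say exactly that $\map{R}(\tup a)$ holds if and only if the violation set is empty, and that the sequence $(\dif{R}{j}(\tup a))_{j\ge1}$ lists the violation set. Every subset of a nonempty set $I$ is listed by some sequence in $I$, as one sees by choosing the terms in turn.

\section{Motivating Example}
\label{sec:example}

Suppose that models $\cM_0$ and $\cM_1$ share a substructure containing an array $c$. Let $a$ be an array of $\cM_0$ only, and $k$ an index of $\cM_1$ only. If $\map{R}(a)$ holds, a common extension must give $a[k]$ a value that satisfies $R$.

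When $a$ is unrelated to the shared arrays, a new element satisfying every uninterpreted relation will do. When $a=\wrt(c,i,e)$, the value $a[k]=c[k]$ is forced, and we need $R(c[k])$ to hold already in $\cM_1$. It does hold: $c$ has at most one violation in $\cM_0$, so $\dif{R}{1}(c)=\dif{R}{2}(c)$, and this shared equation excludes a violation at $k$.

Finally, an unshared array of $\cM_0$ may agree with an unshared array of $\cM_1$ at all existing indices. To keep the two apart we use one new index, and a different new element for each model.

\section{Strong Amalgamation Implies General Interpolation}
\label{sec:model}

\begin{defi}\label{def:amalg}
A theory $T$ has \emph{strong amalgamation} if, whenever two models $\cM_0,\cM_1$ of $T$ intersect in a common substructure $\cN$, there are a model $\cM$ of $T$ and embeddings $\nu_s\colon\cM_s\to\cM$, for $s=0,1$, such that
\[
\nu_0(x)=\nu_1(y)\quad\text{if and only if}\quad x=y\in\cN .
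\]
\emph{Amalgamation} asks only for the ``if'' direction.
\end{defi}

Any two embeddings $\cN\to\cM_0$ and $\cN\to\cM_1$ take this form after renaming, so these are the usual notions. The next fact is from \cite{BGR14} and has nothing to do with arrays. It is quoted in \cite{RR26}; we include the standard argument for completeness.

\begin{prop}\label{prop:transfer}
A theory $T$ with strong amalgamation has general quantifier-free interpolation.
\end{prop}
\begin{proof}
Suppose that $\phi$ and $\psi$ have no interpolant. We show that $\phi\land\psi$ is satisfiable modulo $T$. Call a ground term or formula \emph{common} if its free symbols occur in both $\phi$ and $\psi$. Let $\Theta$ be the set of common consequences of $T\cup\{\phi\}$. By compactness, $T\cup\Theta\cup\{\psi\}$ has a model $\cM_1$. Let $\Delta$ be the set of common literals true in $\cM_1$. Then $T\cup\Delta\cup\{\phi\}$ has a model $\cM_0$, since otherwise $\Theta$ would contain the negation of a finite conjunction from $\Delta$.

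The two models satisfy the same common literals, so the values of the common terms form isomorphic substructures for the common signature. After renaming, these coincide and form the intersection $\cN$ of the models. Take a strong amalgam $\cM$ of the reducts to the signature of $T$. Transport the free symbols of $\phi$ along $\nu_0$ and those of $\psi$ along $\nu_1$, and complete their interpretations arbitrarily. There is no conflict, because the images overlap only in the image of $\cN$, where the common symbols agree. Embeddings preserve ground formulas, so $\cM\models\phi\land\psi$.
\end{proof}

\section{Quantifier-Free Interpolation}
\label{sec:main}

All that we need to know about iterated diffs is that they let a violation set grow only if it is already infinite.

\begin{defi}
A set $V$ is \emph{anchored} in a set $J$ if $V\subseteq J$ or $V\cap J$ is infinite.
\end{defi}

\begin{lem}\label{lem:anchor}
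Let $V$ and $J$ be sets.
\begin{enumerate}
\item If a sequence of members of $J$ lists $V$, then $V$ is anchored in $J$.
\item If $V$ is anchored in $J$, then $V$ is empty exactly when $V\cap J$ is, and every sequence that lists $V\cap J$ also lists $V$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) If $V\not\subseteq J$, the sequence never exhausts $V$, so its terms are pairwise distinct members of $V\cap J$.
(2) This is trivial if $V\subseteq J$. If $V\cap J$ is infinite, both sets are nonempty, and a sequence listing $V\cap J$ consists of pairwise distinct members of $V$, so it lists $V$.
\end{proof}

\begin{thm}\label{thm:main}
The theory $\tc$ has strong amalgamation.
\end{thm}
\begin{proof}
Let the models $\cM_0$ and $\cM_1$ intersect in the substructure $\cN$. Write $I_s$, $E_s$ and $A_s$ for the indices, elements and arrays of $\cM_s$, and put $J=I_0\cap I_1$ and $C=A_0\cap A_1$.

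\medskip\noindent\emph{The amalgam.}
Take a new index $\infty$ and two new elements $*_0,*_1$. The indices and elements of $\cM$ are
\[
I=I_0\cup I_1\cup\{\infty\},\qquad E=E_0\cup E_1\cup\{*_0,*_1\}.
\]
An uninterpreted relation is false on the tuples on which it is false in $\cM_0$ or in $\cM_1$, and true on all others. This extends both interpretations, since they agree on $\cN$, and it makes the relation true on every tuple containing $*_0$ or $*_1$. The arrays of $\cM$ are all functions $I\to E$. Read is evaluation, write is update, and $\map{R}$ holds when the violation set is empty. Thus \eqref{ax:w1}--\eqref{ax:map} and \eqref{ax:ext} hold. The diffs are chosen in the last step.

\medskip\noindent\emph{Shared arrays.}
For $c\in C$, define $\hat c\colon I\to E$ by $\hat c(i)=c[i]$ on $I_0\cup I_1$ and $\hat c(\infty)=*_0$. For every $R\in\cR$ and every tuple $\tup c$ from $C$,
\begin{equation}\label{eq:key}
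R(\tup c[i])\text{ for almost all }i\in J
\quad\Longrightarrow\quad
R(\hat c_1(k),\ldots,\hat c_n(k))\text{ for all }k\in I\setminus J.
\end{equation}
Indeed, the diffs of $\tup c$ lie in $J$, so each $V_R^{\cM_s}(\tup c)$ is anchored in $J$ by Lemma~\ref{lem:anchor}(1). It meets $J$ in a finite set, so it is contained in $J$. This settles $k\ne\infty$. For $k=\infty$, note that $R(*_0,\ldots,*_0)$ holds for every $R\in\cR$, equality included.

\medskip\noindent\emph{The embeddings.}
Call $c\in C$ a \emph{guide} of $a\in A_0\cup A_1$ if $a[i]=c[i]$ for almost all $i\in J$. Arrays that agree at almost all indices of $J$ have the same guides, whichever models they come from. Let $\nu_s$ be the inclusion on indices and elements, and for $a\in A_s$ put
\[
\nu_s(a)(k)=
\begin{cases}
a[k] & \text{if }k\in I_s,\\
\hat c(k) & \text{if $k\notin I_s$ and $c$ is a guide of $a$,}\\
*_s & \text{if $k\notin I_s$ and $a$ has no guide.}
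\end{cases}
\]
By \eqref{eq:key} for equality, all guides give the same value. The first case shows that $\nu_s$ preserves reads and, by extensionality, that it is injective. It preserves writes because $a$ and $\wrt(a,i,e)$ have the same guides, and so receive the same values outside $I_s$. Each $c\in C$ is its own guide, so $\nu_0(c)=\hat c=\nu_1(c)$.

\medskip\noindent\emph{The images overlap only in $\cN$.}
This is clear for indices and elements. Suppose that $\nu_0(a_0)=\nu_1(a_1)=g$ for arrays $a_0,a_1$. Then $a_0$ and $a_1$ agree on $J$, so they have the same guides. They have at least one, or else $g(\infty)$ would equal both $*_0$ and $*_1$. The values of $g$ on $J$ lie in $E_0\cap E_1$, so finitely many writes in $\cN$ turn this guide into a guide $c$ that agrees with $g$ on all of $J$. Every $k\in I\setminus J$ lies outside some $I_s$, and then $g(k)=\nu_s(a_s)(k)=\hat c(k)$. Hence $g=\hat c$, and injectivity gives $a_0=c=a_1$.

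\medskip\noindent\emph{Maps and diffs.}
Let $R\in\cR$, let $\tup a$ be a tuple from $A_s$, and put $V=V_R^{\cM}(\nu_s(\tup a))$, so that $V\cap I_s=V_R^{\cM_s}(\tup a)$. We claim that $V$ is anchored in $I_s$. Assume that $V\cap I_s$ is finite, so that $R(\tup a[i])$ holds for almost all $i\in J$, and let $k\in I\setminus I_s$. If every member of $\tup a$ has a guide, then \eqref{eq:key}, applied to the guides, gives $k\notin V$. Otherwise $*_s$ occurs among the values of $\nu_s(\tup a)$ at $k$, which gives $k\notin V$ if $R$ is uninterpreted. If $R$ is equality, the two arrays have the same guides, so both values are $*_s$ and again $k\notin V$. This proves the claim.

By Lemma~\ref{lem:anchor}(2), $\nu_s$ preserves and reflects $\map{R}$, and the diffs of $\tup a$ in $\cM_s$ list $V$. Take them as the diffs of $\nu_s(\tup a)$ in $\cM$. A tuple lying in both images comes from $\cN$, where the two prescriptions agree. For a tuple lying in neither image, take any sequence in $I$ that lists its violation set. Now \eqref{ax:diff} and \eqref{ax:iter} hold as well, so $\cM$ is a model of $\tc$ and $\nu_0,\nu_1$ are embeddings as in Definition~\ref{def:amalg}.
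\end{proof}

\begin{cor}
The theory $\tc$ has general quantifier-free interpolation, and in particular quantifier-free interpolation.
\end{cor}
\begin{proof}
Apply Proposition~\ref{prop:transfer} to Theorem~\ref{thm:main}.
\end{proof}

\section{Failure of Interpolation for Neighbouring Theories}
\label{sec:failure}

This section is not needed for the proof above. It shows that the choice of signature and axioms matters. We use the fact that a universal theory with quantifier-free interpolation has amalgamation \cite{Bac75}, \cite[Theorem~2.3]{BGR12}.

The logic of \cite{dMB09} also has constant arrays and mapped functions. The axiomatisation for which \cite{RR26} proves amalgamation leaves them out, and they cannot simply be put back.

\begin{prop}\label{prop:extensions}
Let $\cR$ consist of equality and a binary relation $R$. Quantifier-free interpolation fails if $\tc$ is extended by any one of the following:
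\begin{enumerate}
\item a function $K$ with the axiom $K(e)[i]=e$;
\item a binary function $f$ on elements and a function $\map{f}$ with the axiom $\map{f}(a,b)[i]=f(a[i],b[i])$;
\item symbols $\map{\lnot R}$ and $\dif{\lnot R}{j}$ with Axioms \eqref{ax:map}--\eqref{ax:iter} for $\lnot R$.
\end{enumerate}
\end{prop}
\begin{proof}
On $\{0,1,2,3\}$, let $R$ fail only at $(3,2)$. Put $f(x,y)=x$ for $x\ne3$, $f(3,2)=1$, and $f(3,y)=0$ for $y\ne2$. Let $u_e$ be the constant function on $\mathbb N$ with value $e$, and let $c(i)=i\bmod 2$. Consider three structures, with the evident operations and map predicates.
\begin{itemize}
\item $\cM_0$ has indices $\mathbb N$, elements $\{0,1,2,3\}$, and all functions as arrays.
\item $\cM_1$ has indices $\mathbb N\cup\{k\}$ with $k$ new, elements $\{0,1,2\}$, and all functions as arrays.
\item $\cN$ has indices $\mathbb N$ and elements $\{0,1,2\}$. Its arrays are the functions that agree almost everywhere with one of $u_0,u_1,u_2,c$.
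\end{itemize}
Include $\cN$ in $\cM_0$. Map it into $\cM_1$ by giving an array the value $e$ at $k$ if it almost equals $u_e$, and the value $2$ if it almost equals $c$. Both maps preserve read, write, $K$ and $\map{f}$, the last being the first projection on $\cN$. For tuples from $\cN$, the violation sets of $=$, $R$ and $\lnot R$ in either $\cM_s$ are anchored in $\mathbb N$. By Lemma~\ref{lem:anchor}(2) we may therefore choose diffs in $\cN$ and extend them to $\cM_0$ and $\cM_1$, so that both maps become embeddings of models.

Suppose that there is an amalgam. In it $c[k]=u_2[k]=2$. Put $x=u_3[k]$. Since $\map{R}(u_3,c)$ holds in $\cM_0$, we have $R(x,2)$. In case~(1), $u_3=K(3)$ gives $x=3$, although $R(3,2)$ is false. In case~(2), the equations $\map{f}(u_3,c)=u_0$ and $\map{f}(u_3,u_2)=u_1$ give $0=f(x,2)=1$. In case~(3), $\map{\lnot R}(u_3,u_2)$ gives $\lnot R(x,2)$. Each case is contradictory.
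\end{proof}

The second example justifies the reading of the axioms in Remark~\ref{rem:axioms}.

\begin{prop}\label{prop:weak}
Let $\cR$ consist of equality and a unary relation $R$. Quantifier-free interpolation fails if $\bigwedge_{l<j}d_j\ne d_l$ is weakened to $d_j\ne d_{j-1}$ in Axiom~\eqref{ax:iter}.
\end{prop}
\begin{proof}
Let $\cN$ have indices $1,2$, a single element $v$ with $\lnot R(v)$, and a single array $b$. Obtain $\cM_0$ by adding an element $w$ with $R(w)$ and taking all four functions as arrays. Obtain $\cM_1$ from $\cN$ by adding an index $3$, with $b[3]=v$. In all three structures let the sequence $\dif{R}{j}(b)$ be $1,2,1,2,\ldots$, which the weakened axiom permits, and let $\dif{=}{j}(b,b)=1$. Let the remaining diffs of $\cM_0$ list their violation sets. Then $\map{R}(\wrt(\wrt(b,1,w),2,w))$ holds in $\cM_0$. In an amalgam this would imply $R(b[3])$, which is false in $\cM_1$.
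\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Strong amalgamation for relational combinatory array logic with iterated diffs comes down to implication~\eqref{eq:key}: a relation that holds of shared arrays at almost all shared indices holds of them at every other index. Completing arrays from their entries at the shared indices then gives the amalgam directly, and general quantifier-free interpolation follows by compactness.

Proposition~\ref{prop:extensions} shows that interpolation in the presence of constant arrays or mapped functions requires further symbols. A natural candidate, which we have not studied here, is to allow $\map{R}$ and $\dif{R}{j}$ for all quantifier-free element formulas $R$.

\end{document}
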